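# On the number of measured samples in errors-in-variables sparse linear system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system with $k$ non-zero parameters out of $n$ can often be identified from far fewer than $n$ regression equations. In the errors-in-variables setting, however, the regressors must be measured too, and one equation already contains $n+1$ samples. In this work, we ask how many input and output samples must be measured when their instants can be chosen freely. Without noise, we prove that the answer is $n^{k/(k+1)}$ up to absolute constants, and up to a factor $1+o(1)$ if $k\to\infty$ and $k=o(n)$. Thus, $o(n)$ samples suffice if and only if $k=o(\log n)$. For fixed $k$ and generic parameter values, we also determine the dependence on the noise bound, up to constants. The global minimizer of a log functional attains the optimal order, while the $\ell_1$ approach needs more than $n/4$ samples if the prior bound on the unmeasured samples is loose.

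**Keywords:** Errors-in-variables identification, linear systems, sparse optimization, missing data, compressed sensing, difference sets.

## 1. INTRODUCTION

Sparse system identification looks for a difference equation with few terms among many candidates. If $k$ out of $n$ parameters are non-zero, compressed sensing (CS) suggests that $m\ll n$ rows of the regression matrix should be enough to select them. This idea is developed for linear systems in Tóth et al. (2011).

When input and output are both measured with errors, one has an errors-in-variables (EIV) problem. The set-membership approach retains all the models that the data do not falsify, see Cerone (1993); Cerone et al. (2012). Fosson et al. (2020) select a sparse model by minimizing the $\ell_1$-norm over a polyhedral relaxation of this set. Fosson et al. (2021) replace the norm by a concave log functional, with the aim of using few observations.

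In these works on sparse identification, the observations are counted by $m$. Yet, in the EIV setting, every entry of the regression matrix is a measurement, and $m$ consecutive rows contain $n+2m-1$ samples. It is then natural to ask whether sparsity reduces the number of *measured samples* at all.

Identification with missing samples has a long history. Algorithms and identifiability conditions are given, e.g., in Isaksson (1993); Markovsky and Usevich (2013); Alsalti et al. (2025). Statistical estimation of sparse or structured models from incomplete data is studied in Loh and Wainwright (2012); Jalali and Willett (2018); Ruwanpathirana et al. (2026). For stationary signals, sparse rulers give access to $n$ covariance lags from about $\sqrt n$ samples per window, see Romero et al. (2016). We are not aware of a result on the least number of samples for sparse identification when no statistical model of the whole input is available.

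The closest mathematical result is due to Alon et al. (2009). They prove that the smallest subset of $\mathbb Z_n$ containing a translate of every $(k+1)$-element set has size of order $n^{k/(k+1)}$. We borrow their constructions to design the sampling instants. Their lower bound does not apply to identification, because a model can be tested even if none of its equations is fully measured. For example, $y_t=ay_{t-1}+bu_{t-1}$ implies
$$y_t=a^2y_{t-2}+bu_{t-1}+abu_{t-2},$$
which does not contain $y_{t-1}$. Such eliminations may involve arbitrarily many equations.

The main contributions of this work are:

- an inequality that bounds the number of all the constraints imposed by sparse models on a set of samples, eliminations included (Proposition 1);
- the least number of measured samples without noise (Proposition 3) and with bounded noise (Proposition 4), up to constants;
- a separation between the log and $\ell_1$ approaches (Propositions 4 and 5).

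Section 2 formulates the problem, and Section 3 contains the results and their proofs. Section 4 summarizes the procedure and evaluates the bounds.

## 2. PROBLEM STATEMENT

We consider the single-input single-output system
$$y_t=\sum_{p=1}^{n_a}a_py_{t-p}+\sum_{q=1}^{n_b}b_qu_{t-q}=A_t\theta, \tag{1}$$
where $\theta=(a_1,\dots,a_{n_a},b_1,\dots,b_{n_b})^T$ and $A_t$ is the row of regressors. We set $n=n_a+n_b$ and assume $0\le n_a\le n_b$. Each index of $\theta$ is either an output lag $p$ or an input lag $q$. A model without output lags is called FIR.

With $x$ denoting the unit delay, let
$$\alpha_\theta=1-\sum_p a_px^p,\qquad \beta_\theta=\sum_q b_qx^q.$$
A *trajectory* of $\theta$ is a pair $(y,u)=(\beta_\theta v,\alpha_\theta v)$, where $v$ is any real sequence on $\mathbb Z$. This includes all the responses from rest and the steady-state responses of a stable system. If $\alpha_\theta$ and $\beta_\theta$ are coprime, it includes all the solutions of (1).

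The true parameter vector is denoted by $z$. Its support belongs to the family $\mathcal S_k$ of the $k$-element index sets with at least one input lag. We have
$$|\mathcal S_k|=\binom nk-\binom{n_a}k\ge\frac12\binom nk .$$

A *pattern* $U=(U_y,U_u)$ is a pair of finite subsets of $\mathbb Z$, of sizes $N_y$ and $N_u$. Its size is $N=N_y+N_u$, and its time span is unrestricted. The data are $\bar y_t$ for $t\in U_y$ and $\bar u_t$ for $t\in U_u$, with
$$|\bar y_t-y_t|\le\Delta,\qquad |\bar u_t-u_t|\le\Delta. \tag{2}$$

Let $V_\theta\subseteq\mathbb R^N$ be the space of the restrictions to $U$ of the trajectories of $\theta$. A model is *consistent* if the data are within $\Delta$ of $V_\theta$ in the maximum norm. It is *unfalsifiable* if $V_\theta=\mathbb R^N$. A row $t$ is *complete* for an index set $S$ if $y_t$ and the entries of $A_t$ indexed by $S$ are all measured.

To extend the concave approach, we regard an unmeasured sample as a sample with a large error. We call $M\ge\Delta$ *valid* if it bounds the moduli of the entries of $A_t$ for all $t\in U_y$. Let $\bar A_t$ contain the measurements where available, and zeros elsewhere. Let $E_{ti}=\Delta$ if entry $i$ of $A_t$ is measured, and $E_{ti}=M$ otherwise. For $\epsilon>0$, we define

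**Problem $\mathcal P_{\log}(U)$:**
$$\begin{aligned}&\min_{\theta}\ \sum_{i=1}^n\log(|\theta_i|+\epsilon)\\ &\text{s.t. }\ |\bar y_t-\bar A_t\theta|\le\Delta+\sum_{i=1}^nE_{ti}|\theta_i|,\quad t\in U_y .\end{aligned}\tag{3}$$

Problem $\mathcal P_1(U)$ has the same constraints and the cost $\|\theta\|_1$. If $M$ is valid, $z$ is feasible. For $\theta\ge0$ and fully measured rows, the constraints are those of Fosson et al. (2021). The results below hold both for $\theta\in\mathbb R^n$ and for $\theta$ restricted to a known orthant containing $z$.

## 3. ANALYSIS

### 3.1 Counting the constraints

Let $\mathcal U$ be the $N$-dimensional space of the pairs of Laurent polynomials
$$P\in\operatorname{span}\{x^{-t}:t\in U_y\},\qquad Q\in\operatorname{span}\{x^{-t}:t\in U_u\}.$$
The linear functionals of the measured samples are $(Py-Qu)_0$, with $(P,Q)\in\mathcal U$. On a trajectory, such a functional equals $((\beta_\theta P-\alpha_\theta Q)v)_0$. Therefore,
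$$\operatorname{codim}V_\theta=\dim\ker L_\theta,\qquad L_\theta(P,Q):=\beta_\theta P-\alpha_\theta Q .$$

For an index set $S$, we define
$$D(S):=\min\{\dim\ker L_\theta:\ \operatorname{supp}\theta\subseteq S\}.$$
The minors of $L_\theta$ are integer polynomials in $\theta$. Hence, the minimum is attained whenever the entries of $\theta_S$ are algebraically independent over $\mathbb Q$, and in particular for almost every $\theta_S$. In words, $D(S)$ is the number of independent constraints that a generic model with support $S$ imposes on the measured samples.

**Lemma 1.** If $K$ and $W$ are finite-dimensional spaces of Laurent polynomials, then
$$\sum_{j\in\mathbb Z}\dim(x^jK\cap W)\le\dim K\,\dim W.$$

**Proof.** By Gaussian elimination, the set $\deg K$ of the degrees of the non-zero elements of $K$ has exactly $\dim K$ elements. Thus, the $j$-th term is at most $|(j+\deg K)\cap\deg W|$. Each pair in $\deg K\times\deg W$ contributes to exactly one $j$. ∎

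**Proposition 1.** For every pattern and every $k\ge1$,
$$\sum_{S\in\mathcal S_k}D(S)\ \le\ \frac{N_yN_uN^{k-1}}{(k-1)!}\ \le\ \frac{N^{k+1}}{4\,(k-1)!}. \tag{4}$$

**Proof.** Fix an input lag $q$. Let $I_q$ consist of all the output lags and of the input lags smaller than $q$. We claim that, if $q\in J\subseteq I_q\cup\{q\}$, then
$$\sum_{i\in I_q\setminus J}D(J\cup\{i\})\le N\,D(J). \tag{5}$$

The map $L_\theta$ is affine in $\theta$. Its derivative $B_i$ with respect to $\theta_i$ is $B_i(P,Q)=x^{q'}P$ for an input lag $q'$, and $B_i(P,Q)=x^pQ$ for an output lag $p$. All these maps take values in one finite-dimensional space. We repeatedly use the fact that a sequence of subspaces of fixed dimension, in a finite-dimensional space, has a convergent subsequence.

*Step 1: adding one parameter.* Let $\theta$ attain $D(J)$, and put $K_\theta=\ker L_\theta$ and $W_\theta=\operatorname{im}L_\theta$. Fix $i\in I_q\setminus J$. For each $\lambda\ne0$, the kernel of $L_\theta+\lambda B_i$ contains a subspace of dimension $D(J\cup\{i\})$. On this subspace $B_i=-L_\theta/\lambda$, so $B_i$ maps it into $W_\theta$. Letting $\lambda\to0$ along a subsequence, we obtain a subspace $K_{\theta,i}$ with
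$$K_{\theta,i}\subseteq K_\theta,\qquad B_iK_{\theta,i}\subseteq W_\theta,\qquad \dim K_{\theta,i}=D(J\cup\{i\}).$$

*Step 2: moving to a pure delay.* Let $\theta^\circ$ be the model $y_t=u_{t-q}$. On the line through $\theta^\circ$ and a point attaining $D(J)$, all but finitely many points attain $D(J)$. We can thus let $\theta\to\theta^\circ$ through such points. Along a subsequence, $K_\theta$, $W_\theta$ and all the $K_{\theta,i}$ converge to subspaces $K$, $W$ and $K_i$ of the same dimensions. They satisfy
$$K_i\subseteq K\subseteq\ker L_{\theta^\circ},\qquad B_iK_i\subseteq W,\qquad \dim K=D(J),\qquad \dim W\le N .$$

*Step 3: counting shifts.* On $\ker L_{\theta^\circ}$ we have $Q=x^qP$. We may therefore identify $K$ and $K_i$ with their projections on $P$. Then $B_i$ is the multiplication by $x^{j_i}$, where $j_i=q'$ for an input lag $q'<q$, and $j_i=q+p$ for an output lag $p$. These exponents are distinct, and
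$$D(J\cup\{i\})\le\dim(x^{j_i}K\cap W).$$
Lemma 1 now gives (5).

To conclude, let $\Sigma_j$ be the sum of $D(S)$ over the $j$-element sets whose largest input lag is $q$. Each such set of size $j+1$ can be written as $J\cup\{i\}$, with $q\in J$ and $i\notin J$, in exactly $j$ ways. By (5), $j\Sigma_{j+1}\le N\Sigma_j$, so that
$$\Sigma_k\le \frac{N^{k-1}D(\{q\})}{(k-1)!}.$$
Finally, $D(\{q\})=|\{t\in U_y:t-q\in U_u\}|$, whose sum over $q$ is at most $N_yN_u$. ∎

**Corollary 1.** Let $1\le k\le n$. For all the supports $S\in\mathcal S_k$, except a fraction at most
$$\frac{N^{k+1}}{4(k-1)!\,|\mathcal S_k|}\le\left(\frac{4N}{n^{k/(k+1)}}\right)^{k+1},$$
almost every model with support $S$ is unfalsifiable.

**Proof.** Proposition 1 bounds the number of supports with $D(S)\ge1$. Moreover,
$$4(k-1)!\,|\mathcal S_k|\ge\frac2k\,n(n-1)\cdots(n-k+1)\ge\frac2k\Big(\frac ne\Big)^k\ge\frac{n^k}{4^{k+1}}. \tag{6}$$
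∎

***Remark 1.*** Corollary 1 depends only on the final set of measured instants. It holds for every true system, input and noise level, and also when the instants are chosen at random or adaptively.

An unfalsifiable model might need a very large unmeasured input to explain the data. The next result shows that the exponent $k/(k+1)$ does not rely on this.

**Proposition 2.** Let $\gamma\in\mathbb R^k$ have non-zero entries with $|\gamma_{j+1}|\le|\gamma_j|/(2k)$. Let $I$ be a set of more than $k$ input lags, with $k^kN^{k+1}<(|I|-k)^k$. Then there are distinct $q_1,\dots,q_k\in I$ such that the model $y_t=\sum_j\gamma_ju_{t-q_j}$ exactly reproduces any data of modulus at most $\mu$, with
$$\|u\|_\infty\le2(1+\|\gamma\|_1)\,\mu/|\gamma_k|.$$

**Proof.** Let $T_0=U_y$ and $C_j=U_u\cup\bigcup_{i\le j}(U_y-q_i)$. For $j=1,\dots,k$, choose an unused $q_j\in I$ that minimizes the size of
$$T_j=\{t\in T_{j-1}:t-q_j\in C_{j-1}\}.$$
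Since $|C_{j-1}|\le kN$, averaging gives $|T_j|\le|T_{j-1}|\,kN/(|I|-k)$. Hence, $T_k$ is empty.

We say that $t\in T_{j-1}\setminus T_j$ has level $j$, and assign to it the instant $s(t)=t-q_j\in C_j\setminus C_{j-1}$. These instants are distinct and lie outside $U_u$. Put $u=\bar u$ on $U_u$, $u_{s(t)}=\omega_t/\gamma_j$ for $t$ of level $j$, and $u=0$ elsewhere.

If $t,t'\in U_y$ and $t-q_i=s(t')$, then $t'$ has level at most $i$, with equality exactly when $t'=t$. The output equations therefore read $\omega+R\omega=r$, where $\|r\|_\infty\le(1+\|\gamma\|_1)\mu$, and each row of $R$ has at most $k$ non-zero entries, of modulus at most $1/(2k)$. This system has a solution with $\|\omega\|_\infty\le2\|r\|_\infty$. ∎

The set $I$ can be chosen disjoint from the true support, and the amplitude bound does not depend on $n$.

### 3.2 The noise-free case

We call $H\subseteq\mathbb Z_\nu$ *universal* if it contains a translate of every set of at most $k+1$ elements. Both constructions of such sets used below are taken from Alon et al. (2009); the algebraic one goes back to Singer (1938).

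**Lemma 2.** Given a universal $H\subseteq\mathbb Z_\nu$ and $m\ge1$, there is a pattern in which every $k$-element index set has $m$ complete rows, and
$$N\le\frac{|H|}{\nu}\,(n+4m\nu). \tag{7}$$
In particular, one can achieve $N\le n/\rho+8m\rho^k$ if $\rho$ is a prime or $\rho=1$, and $N\le10\,m^{1/(k+1)}n^{k/(k+1)}$ if $m\le n$.

**Proof.** Define
$$\begin{gathered}T=\{t\in\mathbb Z:\lfloor t/m\rfloor\bmod\nu\in H\},\\ U_y=T\cap[-n_a,m\nu),\qquad U_u=T\cap[-n_b,m\nu).\end{gathered}\tag{8}$$
Since $T$ has period $m\nu$ and density $|H|/\nu$, (7) holds. Take lags $l_1,\dots,l_k$, and put $l_0=0$. For each $r\in\{0,\dots,m-1\}$, there is $j\in\{0,\dots,\nu-1\}$ such that all the numbers $j+\lfloor(r-l_i)/m\rfloor$ lie in $H$ modulo $\nu$. Then row $jm+r$ is complete, and these $m$ rows are distinct.

For a prime $\rho$, let $\omega$ generate the multiplicative group of $\mathbb F_{\rho^{k+2}}$, and let $\operatorname{Tr}$ be the trace onto $\mathbb F_\rho$. Put
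$$\nu=\frac{\rho^{k+2}-1}{\rho-1},\qquad H=\{j\in\mathbb Z_\nu:\operatorname{Tr}(\omega^j)=0\}. \tag{9}$$
Any $k+1$ linear equations $\operatorname{Tr}(\xi\omega^{j_i})=0$ have a non-zero solution $\xi=\omega^j$, so $H$ is universal. Also,
$$|H|=\frac{\rho^{k+1}-1}{\rho-1}\le\min\{\nu/\rho,\,2\rho^k\},$$
which gives $N\le n/\rho+8m\rho^k$. For $\rho=1$, take $\nu=1$ and $H=\{0\}$.

For the last bound, let $R=(n/m)^{1/(k+1)}\ge1$, and choose $\rho\in[R/2,R]$, prime or equal to 1, by Bertrand's postulate. ∎

For a $k$-element set $S$ with complete rows $t_1<\dots<t_m$, and for $w=(w_0,w_S)\in\mathbb R^{k+1}$, we define
$$X_Sw:=\big(w_0y_{t_j}-A_{t_j,S}\,w_S\big)_{j=1}^m,\qquad f_w:=\alpha_w\beta_z-\beta_w\alpha_z .$$
Here, $\alpha_w$ and $\beta_w$ are formed from $w_S$ as before, with constant term $w_0$ in $\alpha_w$. On a trajectory of $z$, we have $X_Sw=((f_wv)_{t_j})_j$.

Let $\Delta=0$. We call a pattern *identifying* if the following holds for every $z$ with support in $\mathcal S_k$ and almost every data vector in $V_z$: each consistent model with at most $k$ non-zero parameters has the transfer function of $z$. For generic $z$, such a model is $z$ itself, by Lemma 3 below. Let $N^\star$ be the least size of an identifying pattern.

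**Proposition 3.** For all $1\le k<n$,
$$\tfrac14\,n^{k/(k+1)}\le N^\star\le15\,n^{k/(k+1)} .$$
Moreover, if $k\to\infty$ and $k/n\to0$, then $N^\star=(1+o(1))\,n^{k/(k+1)}$.

**Proof.** If $D(S)=0$ for some $S\in\mathcal S_k$, there are unfalsifiable models with different transfer functions, and the pattern is not identifying. Hence, (4) gives $(N^\star)^{k+1}\ge4(k-1)!\,|\mathcal S_k|$. By (6), this is at least $n^k/4^{k+1}$ and at least $(2/k)(n-k)^k$. Both lower bounds follow.

We next show that $m=k+1$ complete rows for each $S$ are sufficient. Fix $z$ and $S$. Choose a basis $f_1,\dots,f_r$ of the space $\{f_w\}$, with lowest exponents $d_1>\dots>d_r$, where $r\le k+1$. In the matrix $((f_iv)_{t_j})_{i,j\le r}$, the variable $v_{t_r-d_r}$ occurs only in entry $(r,r)$. By induction on $r$, the determinant is not identically zero.

This determinant is a polynomial in the measured samples, so it is non-zero almost everywhere on $V_z$. There, $X_Sw=0$ implies $f_w=0$. A consistent $\theta$ supported in $S$ satisfies $X_S(1,\theta_S)=0$, and thus $\beta_\theta/\alpha_\theta=\beta_z/\alpha_z$. There are finitely many sets $S$, so the pattern is identifying. Since $10(k+1)^{1/(k+1)}<15$, Lemma 2 gives the first upper bound.

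For the asymptotic upper bound, we distinguish three ranges.

(i) If $k\le\sqrt{\log n}$, then $R=(n/(km))^{1/(k+1)}\to\infty$. By the prime number theorem, there is a prime $\rho\le R$ with $\rho=(1-o(1))R$. Lemma 2 gives
$$N\le(1+8/k)\,n/\rho=(1+o(1))\,n^{k/(k+1)}.$$

(ii) If $\sqrt{\log n}<k\le\log^2n$, put $\nu=\lfloor n/(km)\rfloor$. Include each element of $\mathbb Z_\nu$ in $H$ independently, with probability
$$\varphi=\big((k+1)^4\log\nu/\nu\big)^{1/(k+1)}=(1+o(1))\,n^{-1/(k+1)}.$$
A $(k+1)$-element set has at least $\nu/(k+1)^2$ disjoint translates. Thus, $H$ fails to be universal with probability at most $\nu^{k+1}\nu^{-(k+1)^2}\le1/\nu$. By Markov's inequality, $|H|\le(1+1/k)\varphi\nu$ with probability at least $1/(k+1)>1/\nu$. Some $H$ has both properties, and (7) gives $N\le(1+1/k)(1+4/k)\varphi n$.

(iii) If $k>\log^2n$, then $n^{k/(k+1)}=(1-o(1))n$, and we take $\rho=1$. ∎

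***Remark 2.*** It follows that $N^\star=o(n)$ if and only if $k=o(\log n)$. If $k/\log n\to s\in(0,\infty)$, then $N^\star/n\to e^{-1/s}$. For $\log n\ll k\ll n$, the usual contiguous window is asymptotically optimal.

### 3.3 Bounded noise

We now fix $k$ and a vector $\gamma\in\mathbb R^k$ with algebraically independent entries, as is true of almost every vector. Let $c=\min_i|\gamma_i|$, $d=\max_i|\gamma_i|$, $\tau=c/2$, and fix $\Gamma\ge\|\gamma\|_1$.

Let $\mathcal Z$ be the class of the $z$ with support in $\mathcal S_k$ such that:

- the non-zero entries of $z$ are $\gamma_1,\dots,\gamma_k$, in any order and at any lags;
- $\alpha_z$ has no zeros in $|x|\le1$, and $G=\beta_z/\alpha_z$ satisfies $\|G\|_{H_\infty}\le\Gamma$.

The input is $u=u^0+\sigma g$, where $u^0$ is an unknown bounded sequence, $\sigma>0$, and $g$ is standard white Gaussian noise. The output is $y=Gu$. The measurement errors are arbitrary, possibly random, subject to (2).

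A *selector* is a function of the data and of $M$ that returns an index set. We call it variable selection consistent (VSC) if it returns the support of $z$ with probability at least $2/3$. This must hold for all $z\in\mathcal Z$, all $u^0$, all errors, and every $M$ that is valid with probability at least $0.9$.

**Proposition 4.** There are positive constants $c_1,c_2,c_3,n_0$, depending only on $\gamma$ and $\Gamma$, such that the following holds. Let $n\ge n_0$, $0\le\Delta\le c_3\sigma$, and
$$\Psi=1+\frac{\log n}{\log(\sigma/\Delta)},$$
with $\Psi=1$ if $\Delta=0$.

(a) If a pattern admits a VSC selector, then $N\ge c_1\,n^{k/(k+1)}\Psi^{1/(k+1)}$.

(b) There is a pattern with $N\le c_2\,n^{k/(k+1)}\Psi^{1/(k+1)}$ for which $\{i:|\hat\theta_i|>\tau\}$ is VSC. Here, $\hat\theta$ is any global solution of $\mathcal P_{\log}(U)$, and $\epsilon$ is small enough that
$$s_\epsilon:=\epsilon^{\frac1{k+1}}(d+\epsilon)^{\frac k{k+1}}-\epsilon<\min\Big\{\tau,\ \frac{\max\{\Delta,\sigma/n\}}{3(k+1)M}\Big\}. \tag{10}$$

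Two lemmas are needed for (b). Let $S_0$ be the support of $z$. For a $k$-element set $S$, let $\mathcal W_S=\mathbb R^{k+1}$ if $S\ne S_0$, and $\mathcal W_{S_0}=\{w:w_0=0\}$. A difference equation may have multiples that are sparser than itself, see Giesbrecht et al. (2012). The first lemma excludes this for generic values, uniformly in the lags.

**Lemma 3.** There is $\kappa>0$, depending only on $\gamma$, with the following property. If $S_0\in\mathcal S_k$ and the non-zero entries of $z$ are those of $\gamma$, then $\|f_w\|_2\ge\kappa\|w\|_1$ for all $S$ and all $w\in\mathcal W_S$.

**Proof.** After deleting its zero rows, the matrix of $w\mapsto f_w$ has at most $(k+1)^2$ rows, with entries in $\{0,\pm1,\pm\gamma_i\}$. There are finitely many such matrices, so it suffices to prove injectivity on $\mathcal W_S$.

For a non-zero polynomial $F$, let $|F|$ be its number of terms. Let $\mathbb K(F)\subset\mathbb C$ be the algebraic closure of the field generated by its roots, or equivalently by the ratios of its coefficients. The transcendence degree of $\mathbb K(F)$ is at most $|F|-1$, with equality for $\alpha_z$ and $\beta_z$. Algebraic independence also gives $\mathbb K(\alpha_z)\cap\mathbb K(\beta_z)=\overline{\mathbb Q}$.

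A common root of $\alpha_z$ and $\beta_z$ would thus be algebraic and non-zero, and would give an algebraic relation among the coefficients of $\beta_z$. Hence, the two polynomials are coprime.

Suppose that $w\ne0$ and $f_w=0$. Then $(\alpha_w,\beta_w)=(h\alpha_z,h\beta_z)$ for a polynomial $h\ne0$. Since $\mathbb K(hF)\supseteq\mathbb K(F)$, we have $|h\alpha_z|\ge|\alpha_z|$ and $|h\beta_z|\ge|\beta_z|$. The right-hand sides add up to $k+1$, the length of $w$. Both are therefore equalities, and every entry of $w$ is non-zero.

Comparing transcendence degrees gives $\mathbb K(h\alpha_z)=\mathbb K(\alpha_z)$ and $\mathbb K(h\beta_z)=\mathbb K(\beta_z)$. The roots of $h$ lie in both fields, so $h$ has algebraic coefficients, up to a scalar. Then no cancellation occurs in $h\beta_z$, which implies $|h\beta_z|\ge|h|+|\beta_z|-1$. Thus, $h$ is a monomial, and it is constant because $w_0\ne0$. We conclude that $S=S_0$ and $w\notin\mathcal W_{S_0}$. ∎

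**Lemma 4.** There are positive $c_0,\delta_0,m_0$, depending only on $\gamma$ and $\Gamma$, such that the following holds. Let $z\in\mathcal Z$, let $S$ have $m\ge m_0$ complete rows, and let $0<\delta\le\delta_0$. Then, with probability at least $1-\delta^{c_0m}$,
$$\|X_Sw\|_\infty\ge\sigma\delta\|w\|_1\quad\text{for all }w\in\mathcal W_S. \tag{11}$$

**Proof.** By scaling, let $\sigma=1$. Write $X_S=X^0+Z$, where $X^0$ is produced by $u^0$ and $Z$ by $g$. Let $\Pi$ project onto the orthogonal complement of the range of $X^0$, so that
$$\sqrt m\,\|X_Sw\|_\infty\ge\|\Pi Zw\|_2 .$$

Fix $w\in\mathcal W_S$ with $\|w\|_1=1$. The vector $Zw$ consists of $m$ distinct samples of $g$ filtered by $f_w/\alpha_z=\alpha_wG-\beta_w$. This filter has $H_\infty$-norm at most $\Lambda=1+\Gamma$. By Lemma 3, its $H_2$-norm is at least $\kappa_1=\kappa/\Lambda$. The covariance of $Zw$ therefore has norm at most $\Lambda^2$ and trace at least $m\kappa_1^2$. At least $m\kappa_1^2/(2\Lambda^2)$ of its eigenvalues are then no smaller than $\kappa_1^2/2$.

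By interlacing, applying $\Pi$ reduces this number by at most $k+1$. For $m_0$ large, $r\ge c'm$ such eigenvalues remain, with $c'>0$. Along the corresponding eigenvectors, the Gaussian density is at most $(\pi\kappa_1^2)^{-r/2}$. The unit ball of $\mathbb R^r$ has volume at most $(2\pi e/r)^{r/2}$. Hence, for a constant $C$ and small $\delta_0$,
$$\Pr\big(\|\Pi Zw\|_2\le2\delta\sqrt m\big)\le(C\delta)^{c'm}.$$

Each column of $Z$ also has covariance of norm at most $\Lambda^2$. By the Chernoff bound, its norm exceeds $\sqrt m/\delta$ with probability at most $(\sqrt2\,e^{-1/(4\Lambda^2\delta^2)})^m\le\delta^m$.

Take a $\delta^2$-net, in the $\ell_1$-norm, of the unit sphere of $\mathcal W_S$, with at most $(3/\delta^2)^{k+1}$ points. Outside the above events for the net and for the columns, $\|\Pi Zw\|_2\ge\delta\sqrt m$ on the whole sphere. The failure probability is at most
$$(3/\delta^2)^{k+1}(C\delta)^{c'm}+(k+1)\delta^m,$$
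which is at most $\delta^{c_0m}$ for suitable constants. ∎

**Proof of Proposition 4.** *(a)* For each set $S$ of $k$ input lags, choose an FIR system $z\in\mathcal Z$ with support $S$. Then $V_z$ has codimension $D=D(S)$. We construct inputs and errors for which all these systems give data close in law to
$$\mathrm P_0=\mathcal N(0,\lambda^2I_N),\qquad\lambda^2=\sigma^2(1+\Gamma^2).$$

Let $\Phi$ map the finitely many relevant inputs to the noise-free samples, and let $\Pi_z$ be the orthogonal projection onto its range $V_z$. Since $\|\Phi\|^2\le1+\Gamma^2$, the matrix $\lambda^2\Pi_z-\sigma^2\Phi\Phi^T$ is positive semidefinite, with range in $V_z$. Let $\zeta$ be a centered Gaussian vector with this covariance, independent of $g$, and put $u^0=\Phi^{+}\zeta$. The noise-free samples then have law $\mathcal N(0,\lambda^2\Pi_z)$.

If $D=0$, we take zero errors, and the data have law $\mathrm P_0$. If $D>0$ and $\Delta>0$, we take an independent error vector with law $\mathcal N(0,\lambda^2(I-\Pi_z))$, conditioned on $[-\Delta,\Delta]^N$. The data then have law $\mathrm P_0$ conditioned on an event. We claim that this event has probability at least $(\Delta/3\lambda)^D$.

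We use the theorem of Vaaler (1979): every $D$-dimensional linear subspace of $\mathbb R^{N'}$ meets $[-\Delta,\Delta]^{N'}$ in a set of $D$-dimensional volume at least $(2\Delta)^D$. Let $O:\mathbb R^D\to V_z^\perp$ be a linear isometry, and apply the theorem to $\{(s,Os)\}\subset\mathbb R^{D+N}$. It follows that
$$\operatorname{vol}\{s:\|s\|_\infty\le\Delta,\ \|Os\|_\infty\le\Delta\}\ge(\sqrt2\,\Delta)^D.$$
On this set, the density of $\mathcal N(0,\lambda^2I_D)$ is at least $(2\pi e\lambda^2)^{-D/2}$, because $\Delta\le\lambda$. Since $\sqrt{\pi e}<3$, the claim follows.

Choose one $M$ so large that, for each $S$, with probability at least $0.9$ over $u^0$, it is valid with conditional probability at least $0.9$. A VSC selector $\hat S$ then succeeds with probability at least $0.6$ in each of these experiments.

Let $\bar D$ be the average of $D(S)$ over the $\binom{n_b}k$ sets. At most one set can have $D(S)=0$, so $\bar D\ge1/2$. If $\Delta>0$, the claim and Jensen's inequality also give
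$$1\ge\sum_S\mathrm P_0(\hat S=S)\ge0.6\sum_S\Big(\frac{\Delta}{3\lambda}\Big)^{D(S)}\ge0.6\binom{n_b}k\Big(\frac{\Delta}{3\lambda}\Big)^{\bar D}.$$
We have $\binom{n_b}k\ge(n/2k)^k$. For $c_3\le1/2$, $\log(3\lambda/\Delta)$ is at most a constant times $\log(\sigma/\Delta)$. Hence, for $n_0$ large, $\bar D$ is at least a constant times $\Psi$. Proposition 1 gives $N^{k+1}\ge\binom{n_b}k\bar D$, which proves (a).

*(b)* Put
$$\Delta'=\max\{\Delta,\sigma/n\},\qquad \psi=4+3(1+\|\gamma\|_1)/\tau,\qquad \delta=\psi\Delta'/\sigma.$$
For $c_3$ small and $n_0$ large, we have $\delta\le\delta_0$ and $\log(1/\delta)\ge\frac12\log(\sigma/\Delta')$. Taking $m=\lceil C'\Psi\rceil$, with a large constant $C'$, gives $m\ge m_0$ and $n^k\delta^{c_0m}\le0.1$. After enlarging $n_0$, also $m\le n$.

The pattern of Lemma 2 has the stated size. By Lemma 4, with probability at least $0.8$, $M$ is valid and (11) holds for every $k$-element set. We work on this event.

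Let $\phi(s)=\log(1+s/\epsilon)$, and note that $(k+1)\phi(s_\epsilon)=k\phi(d)$. As $z$ is feasible,
$$\sum_i\phi(|\hat\theta_i|)\le(k+1)\phi(s_\epsilon).$$
Let $S$ index the $k$ entries of $\hat\theta$ of largest modulus. Every other entry has modulus at most $s_\epsilon$. By concavity, $\phi(s)\ge s\,\phi(s_\epsilon)/s_\epsilon$ on $[0,s_\epsilon]$, and therefore
$$\|\hat\theta_{S^c}\|_1\le(k+1)s_\epsilon .$$

Let $w=(1,\hat\theta_S)$. In the constraints (3) for the complete rows of $S$, replace the data by the true samples and drop the entries outside $S$. By (10), this gives
$$\|X_Sw\|_\infty\le2\Delta\|w\|_1+3M\|\hat\theta_{S^c}\|_1\le3\Delta'\|w\|_1 .$$
Since $\sigma\delta=\psi\Delta'>3\Delta'$, (11) forces $S=S_0$.

Now $w'=w-(1,z_S)$ belongs to $\mathcal W_{S_0}$, and $X_Sw'=X_Sw$. Applying (11) again,
$$\psi\|w'\|_1\le3(1+\|\gamma\|_1+\|w'\|_1),$$
so $\|w'\|_1<\tau$. Together with $s_\epsilon<\tau$, this gives $\|\hat\theta-z\|_\infty<\tau$. Thresholding at $\tau$ returns $S_0$. ∎

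Part (b) allows $M$ to be arbitrarily loose. The $\ell_1$ approach does not, because it can gain tolerance cheaply by spreading small parameters over the unmeasured samples.

**Proposition 5.** Let $N\le n/4$, and let the data have modulus at most $\mu$. If $M>\max\{1,2/\tau\}\,\mu$, then every solution of $\mathcal P_1(U)$ has $\ell_1$-norm smaller than $\tau$, and no variable is selected.

**Proof.** Take $|\theta_i|=2\mu/(nM)$ for all $i$, with any signs. At most $n/4$ entries of each row are measured. Thus, the left-hand side of each constraint in (3) is at most $3\mu/2$, and the right-hand side is at least $3\mu/2$. This $\theta$ is feasible, and $\|\theta\|_1=2\mu/M<\tau$. ∎

***Remark 3.*** Proposition 4(a) concerns patterns fixed in advance, and the worst case over $u^0$. If the input is known to be white or stationary, covariance methods may select the support from fewer samples, and we do not study that setting. By Corollary 1, such a selection would rest on the statistical assumption, since most competing supports would still fit the measurements exactly.

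## 4. ALGORITHMS AND NUMERICAL EXAMPLES

### 4.1 Sampling and selection

Problem $\mathcal P_{\log}(U)$ is non-convex. With known signs, it can be approached by the $\ell_1$ reweighting of Candès et al. (2008), as in Fosson et al. (2021). Proposition 4 concerns global solutions, and we do not claim that reweighting finds one. For fixed $k$, the same number of samples is attained in polynomial time by the following procedure, which does not need $M$.

**Algorithm 1** Selection from complete rows

1. Choose $m$ as in the proof of Proposition 4(b), and $\rho$ as in Lemma 2.
2. Build $H$ by (9), and measure the samples in (8).
3. For each $k$-element set $S$ and each choice of signs on $S$, solve the linear feasibility problem
$$|\bar y_t-\bar A_{t,S}\theta_S|\le\Delta(1+\|\theta_S\|_1)$$
over the $m$ complete rows of $S$.
4. Return a set $S$ for which a problem is feasible.

The true support always passes step 3. Any set that passes yields $w=(1,\theta_S)$ with $\|X_Sw\|_\infty\le2\Delta\|w\|_1$. When (11) holds for all sets, which has probability at least $0.9$, only the true support passes.

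### 4.2 Numerical examples

The following figures are evaluations of the bounds, not simulations.

The experiments of Fosson et al. (2021) use $n_a=n_b=50$ and $k=10$. Here,
$$4\cdot9!\,|\mathcal S_{10}|\approx2.511\cdot10^{19}>58^{11},$$
so every identifying pattern has at least 59 samples. With 40 samples, wherever they are placed, more than 98% of the supports carry models that fit any data exactly.

For long and very sparse models, the saving is substantial. Let $n_a=n_b=5\cdot10^5$ and $k=2$. With $m=3$ and $\rho=37$, we have $|H|=1407$, and (7) gives an identifying pattern with fewer than $44{,}000$ samples. A single full row of the regression contains more than $10^6$. By Proposition 1, more than $11{,}400$ samples are necessary.

## 5. CONCLUSION

In this paper, we count the input and output samples that must be measured to identify a sparse linear system. Without noise, their number is of order $n^{k/(k+1)}$, even when unmeasured samples are eliminated between equations. For fixed $k$ and generic values, bounded noise adds the factor $(1+\log n/\log(\sigma/\Delta))^{1/(k+1)}$, and the concave approach attains the resulting order. The sharp constant for fixed $k$ remains open, as does a selection algorithm that attains these bounds in time polynomial in both $n$ and $k$.

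## REFERENCES

Alon, N., Bukh, B., and Sudakov, B. (2009). Discrete Kakeya-type problems and small bases. *Israel J. Math.*, 174, 285–301.

Alsalti, M., Markovsky, I., Lopez, V.G., and Müller, M.A. (2025). Data-based system representations from irregularly measured data. *IEEE Trans. Autom. Control*, 70(1).

Candès, E.J., Wakin, M.B., and Boyd, S. (2008). Enhancing sparsity by reweighted $\ell_1$ minimization. *J. Fourier Anal. Appl.*, 14(5-6), 877–905.

Cerone, V. (1993). Feasible parameter set for linear models with bounded errors in all variables. *Automatica*, 29(6), 1551–1555.

Cerone, V., Piga, D., and Regruto, D. (2012). Set-membership error-in-variables identification through convex relaxation techniques. *IEEE Trans. Autom. Control*, 57(2), 517–522.

Fosson, S.M., Cerone, V., and Regruto, D. (2020). Sparse linear regression from perturbed data. *Automatica*, 122.

Fosson, S.M., Cerone, V., Regruto, D., and Abdalla, T. (2021). A concave approach to errors-in-variables sparse linear system identification. *IFAC-PapersOnLine*, 54(7), 298–303.

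Giesbrecht, M., Roche, D.S., and Tilak, H. (2012). Computing sparse multiples of polynomials. *Algorithmica*, 64(3), 454–480.

Isaksson, A.J. (1993). Identification of ARX-models subject to missing data. *IEEE Trans. Autom. Control*, 38(5), 813–819.

Jalali, A. and Willett, R. (2018). Missing data in sparse transition matrix estimation for sub-Gaussian vector autoregressive processes. arXiv:1802.09511.

Loh, P.L. and Wainwright, M.J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Ann. Statist.*, 40(3), 1637–1664.

Markovsky, I. and Usevich, K. (2013). Structured low-rank approximation with missing data. *SIAM J. Matrix Anal. Appl.*, 34(2), 814–830.

Romero, D., Ariananda, D.D., Tian, Z., and Leus, G. (2016). Compressive covariance sensing: Structure-based compressive sensing beyond sparsity. *IEEE Signal Process. Mag.*, 33(1), 78–93.

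Ruwanpathirana, A.K., Tyagi, H., and Wang, S.G.W. (2026). Learning structured linear dynamical systems from missing observations. arXiv:2610.11869.

Singer, J. (1938). A theorem in finite projective geometry and some applications to number theory. *Trans. Amer. Math. Soc.*, 43, 377–385.

Tóth, R., Sanandaji, B.M., Poolla, K., and Vincent, T.L. (2011). Compressive system identification in the linear time-invariant framework. In *Proc. IEEE Conf. Decision Control (CDC)*, 783–790.

Vaaler, J.D. (1979). A geometric inequality with applications to linear forms. *Pacific J. Math.*, 83(2), 543–553.
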